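# A short proof of PCA consistency for the power spiked model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yata and Aoshima (2013) established the asymptotic properties of three PCA methods under the power spiked model, allowing dependent coordinates with only bounded fourth moments. In this paper, we derive their theorems on eigenvalues, PC directions and PC scores from three short lemmas. Two are second-moment computations. The third is a perturbation argument, based on one test vector, that serves the conventional, noise-reduction and cross-data-matrix methods together. The proof needs only a vanishing ratio of eigenvalues in place of the power condition. We also show that the Lindeberg condition used tacitly in the original proof of asymptotic normality is necessary.

*Keywords:* Cross-data-matrix methodology; HDLSS; Noise-reduction methodology; Power spiked model; Residual bound.

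## 1. Introduction

In high-dimension, low-sample-size (HDLSS) data, noise accumulated over many coordinates can make principal component analysis (PCA) inconsistent; see Jung and Marron [6] and Yata and Aoshima [14]. Yata and Aoshima introduced two remedies, the cross-data-matrix (CDM) methodology [15] and the noise-reduction (NR) methodology [16]. In [17] they analysed both, along with conventional PCA, under the power spiked model. Their main result is stated as a series of theorems. Its proof takes twelve lemmas and draws further arguments from [14, 15, 16].

Later treatments use other hypotheses. Shen et al. [9], Wang and Fan [13] and Cai et al. [2] studied data built from independent coordinates. Jirak and Wahl [5] and Dinh et al. [4] allowed dependence, but restricted the effective or relative rank so that the noise bias is small. Wang et al. [12] and Wang and Huang [11] developed the theory of the CDM method. Nakayama [8] gave short first-order bounds for the NR and CDM estimators by Weyl's inequality. These assume independent sub-Gaussian coordinates and tend to zero only in case (B-i) below. We know of no proof in the generality of [17] other than the original one.

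The present proof is shorter for three reasons.

1. In [17, Lemmas 2–4], the noise matrix is bounded by repeated squaring, with a number of steps that depends on the power in the model. We square once, and observe that the resulting matrix is dual to a sample covariance matrix that converges in Frobenius norm.
2. In [17, Lemmas 9, 10 and 12], the $j$-th eigenvector is reached by induction through the preceding ones, with a separate argument for ties. We use a test vector orthogonal to the score vectors of all other spikes. Those spikes then cancel exactly, whatever their sizes and multiplicities.
3. The CDM noise is a block of the off-diagonal noise of the dual covariance matrix, and our perturbation lemma concerns singular values. Thus no lemma has to be proved twice.

The decomposition of the dual covariance matrix, the squaring step and the type of estimates in our Lemma 2 come from [14, 16, 17]. Passing between a covariance matrix and its dual is also the main device of [13]. Bounding an eigenpair by the residual of a test vector is classical (Kato [7], Davis and Kahan [3]), as is the symmetric dilation of a rectangular matrix [10]. We use no result of [14–17].

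Let $X=[x_1,\dots,x_n]$ have i.i.d. columns in $\mathbb R^d$ with mean zero and covariance matrix $\Sigma=\sum_{s=1}^d\lambda_sh_sh_s^T$, where $\lambda_1\ge\dots\ge\lambda_d>0$ and the $h_s$ are orthonormal. Put $z_{sk}=h_s^Tx_k/\lambda_s^{1/2}$ and $z_s=(z_{s1},\dots,z_{sn})^T$. The distribution may depend on $d$, but $E(z_{sk}^4)\le M$ for a constant $M$. All limits are taken as $d\to\infty$ and $n\to\infty$. The following factor model is used only to give a sufficient condition for our hypotheses.

**(A-i)** $x_1=\Gamma w$ for a nonrandom $\Gamma$, where $w$ has mean zero, identity covariance and uniformly bounded fourth moments, $E(w_p^2w_q^2)=1$ for $p\ne q$, and $E(w_pw_qw_rw_s)=0$ for $p\notin\{q,r,s\}$.

Section 2 gives the model and the conditions. Sections 3–5 state the results for eigenvalues, and Sections 6–7 those for PC directions and PC scores. Together they cover every theorem of [17], subject to the necessary correction in Remark 2. All proofs are in Appendix A.

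## 2. The power spiked model

Fix integers $1\le j\le m$. Define the noise parts
$$y_k=\sum_{s>m}\lambda_s^{1/2}z_{sk}h_s,\qquad \Sigma_{(2)}=\sum_{s>m}\lambda_sh_sh_s^T,\qquad \kappa=\frac{\operatorname{tr}(\Sigma_{(2)})}{n}.$$
The *power spiked model* requires that
$$\operatorname{tr}(\Sigma_{(2)}^{t})/\lambda_m^{t}\to0\quad\text{for some fixed positive integer }t. \tag{1}$$
Throughout the paper we assume only its consequence
$$\lambda_{m+1}/\lambda_j\to0. \tag{2}$$

Let $W=\sum_{p\ne q;\ p,q>m}\lambda_p\lambda_qz_{p1}z_{p2}z_{q1}z_{q2}$. The conditions below carry the same labels as in [17].

- **(B-i)** $\operatorname{tr}(\Sigma_{(2)}^2)/\lambda_j^2\to0$.
- **(C-i)** $\operatorname{Var}(\|y_1\|^2)/(n\lambda_j^2)\to0$.
- **(C-ii)** $\kappa/\lambda_j\to0$.
- **(C-iii)** $\liminf|\lambda_s/\lambda_j-1|>0$ for every $s\le m$ with $s\ne j$.
- **(C-iv)** $n^{1/2}\kappa/\lambda_j\to0$.
- **(C-v)** $\operatorname{Var}(W)/(n^2\lambda_j^4)\to0$.
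- **(C-vi)** $\operatorname{tr}(\Sigma_{(2)}^2)^2/(n\lambda_j^4)\to0$.

The failure of (B-i) is called case (B-ii) in [17]. Both cases are covered by the following combinations.

- **(D-i)** Both (C-i) and (D-ii) hold.
- **(D-ii)** Either (B-i) holds, or both (C-v) and (C-vi) hold.

**Proposition 2.1.** *Condition (D-i) follows from (C-iv). It also follows from (A-i) and (C-vi), and hence from (A-i) and (B-i).*

**Remark 1.** Condition (2) is strictly weaker than (1). Take Gaussian data with $n=\lceil d^{1/2}\rceil$ and $\lambda_1=d$. Let the next $\lceil d^{1/8}\rceil$ eigenvalues equal $d/\log d$ and the rest equal $1$. Then (2) and (D-i) hold for $j=m=1$, whereas (1) fails for every fixed $m$.

Let $M_j=\operatorname{Var}(z_{j1}^2)$. For an estimator $\ell$ of $\lambda_j$, we study three properties:
$$\ell/\lambda_j=1+o_p(1), \tag{3}$$
$$\ell/\lambda_j=\|z_j\|^2/n+o_p(n^{-1/2}), \tag{4}$$
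$$(n/M_j)^{1/2}(\ell/\lambda_j-1)\Rightarrow N(0,1). \tag{5}$$
The step from (4) to (5) involves only the scalar variable $z_{j1}$, through Lindeberg's condition:

- **(C-vii)** $\liminf M_j>0$, and $E\big[(z_{j1}^2-1)^2\,1\{|z_{j1}^2-1|>\varepsilon n^{1/2}\}\big]\to0$ for every $\varepsilon>0$.

**Proposition 2.2.** *Suppose that (4) holds and $\liminf M_j>0$. Then (5) holds if and only if (C-vii) holds.*

**Remark 2.** The second part of (C-vii) is automatic if the law of $z_{j1}$ does not depend on $d$, or more generally if $z_{j1}^4$ is uniformly integrable. In [17], the central limit theorem is applied to $\|z_j\|^2$ without stating this condition. When the law varies with $d$, it cannot be omitted.

To see this, take $j=m=1$, $n=\lceil d^{1/2}\rceil$, $\lambda_1=d$ and $\lambda_2=\dots=\lambda_d=1$. Let the $z_{sk}$ be independent, and standard normal for $s\ge2$. Let $z_{1k}$ be symmetric, with $z_{1k}^2=n^{1/2}$ with probability $1/n$ and $z_{1k}^2=c_n=(1+n^{-1/2})^{-1}$ otherwise. All hypotheses of [17] hold, and $M_1\to1$. However, $\|z_1\|^2-n=(n^{1/2}-c_n)(T-1)$, where $T$ is binomial with parameters $n$ and $1/n$. So the limit in (5) is a centred Poisson law. By Proposition 2.2, the theorems below give the normal limits of [17] in every case in which they are true.

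## 3. Asymptotic properties of the sample eigenvalues

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of the dual covariance matrix $S_D=X^TX/n$, with unit eigenvectors $\hat u_s$. The next result covers Theorems 3.1–3.4 of [17].

**Theorem 3.1.** *Under (D-i), $\ell=\hat\lambda_j-\kappa$ satisfies (3), and it satisfies (4) if (C-iii) also holds. Consequently, $\ell=\hat\lambda_j$ satisfies (3) under (D-i) and (C-ii), (4) under (C-iii) and (C-iv), and (5) under (C-iii), (C-iv) and (C-vii).*

## 4. Asymptotic properties of the noise-reduction methodology

The NR estimator [16] removes the bias $\kappa$ by subtracting the average of the smaller eigenvalues:
$$\acute\lambda_j=\hat\lambda_j-\frac1{n-j}\sum_{s=j+1}^n\hat\lambda_s\ \ (\ge0).$$
The next result covers Theorems 4.1–4.3 of [17].

**Theorem 4.1.** *Assume (D-i). Then $\ell=\acute\lambda_j$ satisfies (3). It satisfies (4) under (C-iii), and (5) under (C-iii) and (C-vii).*

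## 5. Asymptotic properties of the cross-data-matrix methodology

Independently of the data, split $\{1,\dots,n\}$ into sets $J_1,J_2$ of sizes $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. Let $X_i$ consist of the columns of $X$ indexed by $J_i$. The CDM estimator $\tilde\lambda_j$ of [15] is the $j$-th largest singular value of
$$S_{D(1)}=(n_1n_2)^{-1/2}X_1^TX_2.$$
Let $\tilde u_{j(1)},\tilde u_{j(2)}$ be the corresponding unit singular vectors, so that $S_{D(1)}\tilde u_{j(2)}=\tilde\lambda_j\tilde u_{j(1)}$. The next result covers Theorems 5.1–5.3 of [17].

**Theorem 5.1.** *Assume (D-ii). Then $\ell=\tilde\lambda_j$ satisfies (3). It satisfies (4) under (C-iii), and (5) under (C-iii) and (C-vii).*

## 6. Consistency of PC direction vectors

Put $\hat h_j=(n\hat\lambda_j)^{-1/2}X\hat u_j$ and $\tilde h_{j(i)}=(n_i\tilde\lambda_j)^{-1/2}X_i\tilde u_{j(i)}$. Choose signs so that $h_j^T\hat h_j\ge0$ and $h_j^T\tilde h_{j(1)}\ge0$. Let $\tilde h_{j\star}$ be the unit vector along $\tilde h_{j(1)}+\tilde h_{j(2)}$. The next result covers Theorems 7.1–7.2 and Corollary 7.1 of [17].

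**Theorem 6.1.** *Assume (C-iii).*

*(i) Under (D-i),*
$$\operatorname{Angle}(\hat h_j,h_j)=\arccos\{(1+\kappa/\lambda_j)^{-1/2}\}+o_p(1).$$
*In particular, this angle is $o_p(1)$ if (C-ii) also holds.*

*(ii) Under (D-ii) and (C-ii), $\operatorname{Angle}(\tilde h_{j\star},h_j)=o_p(1)$.*

## 7. Consistency of PC scores

The vector of $j$-th PC scores is $s_j=\lambda_j^{1/2}z_j$. Its conventional and NR estimators are $\hat s_j=(n\hat\lambda_j)^{1/2}\hat u_j$ and $\acute s_j=(n\acute\lambda_j)^{1/2}\hat u_j$. The CDM estimator $\tilde s_j$ equals $(n_i\tilde\lambda_j)^{1/2}\tilde u_{j(i)}$ on the coordinates in $J_i$. Write $\operatorname{MSE}(s)=\|s-s_j\|^2/n$. The next result covers Theorems 8.1–8.3 and Corollary 8.1 of [17].

**Theorem 7.1.** *Assume (C-iii). Under (D-i) and (C-ii), $\operatorname{MSE}(\hat s_j)/\lambda_j=o_p(1)$. Moreover,*
$$\operatorname{MSE}(s)/\lambda_j=o_p(n^{-1/2})$$
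*for $s=\hat s_j$ under (C-iv), for $s=\acute s_j$ under (D-i), and for $s=\tilde s_j$ under (D-ii).*

If the population mean is unknown, define $z_{sk}$ from $x_k-E(x_k)$. In the estimators, centre each of $X,X_1,X_2$ at its own sample mean, and replace $n,n_i$ by $n-1,n_i-1$.

**Corollary 7.1.** *All the theorems above hold for the centred estimators, with $\kappa=\operatorname{tr}(\Sigma_{(2)})/(n-1)$.*

## Appendix A

All statements are invariant under rescaling the data, so **we take $\lambda_j=1$**. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_s(\cdot)$ for the $s$-th largest singular value. For vectors and matrices, $o_p$ and $O_p$ refer to $\|\cdot\|$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, and let $e_j$ be the $j$-th coordinate vector of $\mathbb R^m$.

We use two standard consequences of the min–max principle (see [10]). The first is Weyl's inequality: adding $V$ to a matrix moves each singular value by at most $\|V\|$, and likewise each ordered eigenvalue if both matrices are symmetric. The second is that, if $F_1,F_2$ have $m$ columns and $s\le m$, then
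$$\sigma_m(F_1)\sigma_m(F_2)\le\sigma_s(F_1\Lambda F_2^T)/\lambda_s\le\sigma_1(F_1)\sigma_1(F_2).$$

Put $Y=[y_1,\dots,y_n]$, $F=n^{-1/2}[z_1,\dots,z_m]$ and $f=Fe_j$. Also put
$$\tau=\operatorname{tr}(\Sigma_{(2)}^2),\qquad a_{kl}=y_k^Ty_l,\qquad b_{kl}=y_k^T\Sigma_{(2)}y_l.$$
Then
$$S_D-\kappa I_n=F\Lambda F^T+D+R, \tag{A.1}$$
where $D$ is diagonal with entries $a_{kk}/n-\kappa$, and $R$ has zero diagonal and off-diagonal entries $a_{kl}/n$.

We have $E(W)=0$, $E(a_{12}^2)=\tau$ and $a_{12}^2-W=\sum_{s>m}\lambda_s^2z_{s1}^2z_{s2}^2$. The triangle inequality in $L^2$ gives
$$E\|y_1\|^4\le M(n\kappa)^2,\qquad E(b_{11}^2)\le M\tau^2,\qquad E\{(a_{12}^2-W)^2\}\le M^2\tau^2. \tag{A.2}$$
Thus, under (D-ii), either $\tau\to0$ or
$$\tau^2=o(n)\quad\text{and}\quad E(a_{12}^4)=o(n^2). \tag{A.3}$$
Finally, for i.i.d. vectors $v_k$, summing the variances of the entries gives
$$E\Big\|\frac1n\sum_{k=1}^nv_kv_k^T-E(v_1v_1^T)\Big\|_F^2\le\frac{E\|v_1\|^4}{n}. \tag{A.4}$$

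**Lemma 1.** *Under (D-ii), $\|R\|=o_p(1)$.*

*Proof of Lemma 1.* Since $E\|R\|_F^2\le\tau$, we may assume (A.3). Let $\Delta=n^2R^2-(n-2)Y^T\Sigma_{(2)}Y$. Its entries are
$$\Delta_{kl}=\sum_{r\ne k,l}(a_{kr}a_{rl}-b_{kl})+b_{kk}1\{k=l\}.$$
Given $y_k$ and $y_l$, the terms of the sum are independent and centred. Conditioning on $y_3$ shows that $E(a_{13}^2a_{23}^2)=E(b_{33}^2)\le M\tau^2$. Hence $E(\Delta_{kl}^2)\le nM\tau^2$ for $k\ne l$, and $E(\Delta_{kk}^2)\le nE(a_{12}^4)+M\tau^2$. Therefore
$$E\|\Delta\|_F^2\le n^3M\tau^2+n^2E(a_{12}^4)=o(n^4),$$
and so $\|R\|^2\le\|Y^T\Sigma_{(2)}Y\|/n+o_p(1)$.

Now $Y^T\Sigma_{(2)}Y$ is the Gram matrix of the vectors $v_k=\Sigma_{(2)}^{1/2}y_k$, which satisfy $E(v_1v_1^T)=\Sigma_{(2)}^2$ and $\|v_1\|^2=b_{11}$. By (A.2), (A.4) and (2),
$$\frac{\|Y^T\Sigma_{(2)}Y\|}{n}=\Big\|\frac1n\sum_{k=1}^nv_kv_k^T\Big\|\le\lambda_{m+1}^2+O_p(\tau/n^{1/2})=o_p(1).\qquad\square$$

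**Lemma 2.** *For a nonrandom set $J\subset\{1,\dots,n\}$, let $f_{[J]}$ be $f$ with its entries outside $J$ set to zero.*

*(i) Under (D-ii), $Rf_{[J]}=o_p(n^{-1/4})$ and $f_{[K]}^TRf_{[J]}=o_p(n^{-1/2})$ for any such sets $J,K$.*

*(ii) Under (C-i), $\|D\|+|\operatorname{tr}(D)|=o_p(1)$, $Df=o_p(n^{-1/4})$ and $f^TDf=o_p(n^{-1/2})$.*

*Proof of Lemma 2.* (i) The vectors $\xi_k=z_{jk}y_k$ are independent, and they are centred because $j\le m$. The $k$-th entry of $Rf_{[J]}$ is $n^{-3/2}\sum_{l\in J\setminus\{k\}}y_k^T\xi_l$, whose terms are orthogonal in $L^2$. By (A.2) and the Cauchy–Schwarz inequality,
$$E\|Rf_{[J]}\|^2\le E(z_{j1}^2b_{11})/n\le M\tau/n=o(n^{-1/2}).$$
This is the first claim. If $\tau\to0$, the same bound gives the second claim, since $\|f\|=O_p(1)$. Under (A.3), write
$$f_{[K]}^TRf_{[J]}=n^{-2}\sum_{k<l}c_{kl}\,\xi_k^T\xi_l$$
with nonrandom $c_{kl}\in\{0,1,2\}$. These terms are also orthogonal, so the second moment is at most
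$$2n^{-2}E(z_{j1}^2z_{j2}^2a_{12}^2)\le2Mn^{-2}\{E(a_{12}^4)\}^{1/2}=o(n^{-1}).$$

(ii) The diagonal entries of $D$ are independent and centred. Hence
$$E\|D\|_F^2=E\{\operatorname{tr}(D)^2\}=\operatorname{Var}(\|y_1\|^2)/n\to0.$$
Let $q=n^{-2}\sum_kz_{jk}^4=O_p(n^{-1})$. The remaining claims follow from $\|Df\|\le q^{1/4}\|D\|_F$ and $|f^TDf|\le q^{1/2}\|D\|_F$. $\square$

**Lemma 3.** *Let $A=F_1\Lambda F_2^T+V$, where $F_1,F_2,V$ are random matrices, and put $f_i=F_ie_j$. Suppose that*
$$\begin{gathered}F_i^TF_i=I_m+O_p(n^{-1/2})\ \ (i=1,2),\qquad \|V\|=o_p(1),\\ \|Vf_2\|+\|V^Tf_1\|=o_p(n^{-1/4}),\qquad f_1^TVf_2=o_p(n^{-1/2}).\end{gathered} \tag{A.5}$$
*Then $\sigma_j(A)=1+o_p(1)$. Let $u_1,u_2$ be the $j$-th unit singular vectors, with $Au_2=\sigma_j(A)u_1$ and $f_1^Tu_1\ge0$. Under (C-iii),*
$$\sigma_j(A)=\frac{\|f_1\|^2+\|f_2\|^2}{2}+o_p(n^{-1/2}),\qquad u_i=f_i+o_p(n^{-1/4})\ \ (i=1,2).$$

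*Proof of Lemma 3.* The two min–max inequalities give
$$\sigma_s(A)=\lambda_s\{1+o_p(1)\}+o_p(1)\ \ (s\le m),\qquad\sigma_{m+1}(A)=o_p(1).$$
This proves the first claim. Now assume (C-iii). The symmetric matrix
$$B=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}-I$$
has eigenvalues $\pm\sigma_s(A)-1$ and possibly $-1$. The eigenvalue $\sigma_j(A)-1$ has the stacked vector $\bar u=(u_1;u_2)$ as an eigenvector. With probability tending to one, all other eigenvalues exceed a constant $c>0$ in modulus, and both $F_i^TF_i$ are invertible. We work on this event.

Define the test vectors
$$g_i=F_i(F_i^TF_i)^{-1}e_j,\qquad\text{so that}\qquad F_i^Tg_i=e_j,\quad g_i=f_i+O_p(n^{-1/2}).$$
Since $\Lambda e_j=e_j$, we have the exact identities
$$Ag_2=f_1+Vg_2,\qquad A^Tg_1=f_2+V^Tg_1,$$
in which no other spike appears. With $\bar f=(f_1;f_2)$ and $\bar g=(g_1;g_2)$, they yield
$$B\bar g=\bar f-\bar g+(Vf_2;V^Tf_1)+o_p(n^{-1/2}). \tag{A.6}$$
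In particular, $B\bar g=o_p(n^{-1/4})$.

The component of $\bar g$ orthogonal to $\bar u$ has norm at most $\|B\bar g\|/c$. Also $\|\bar u\|^2=2$ and $\|\bar g\|^2=2+O_p(n^{-1/2})$. Hence $\bar u=\pm\bar f+o_p(n^{-1/4})$, and $f_1^Tu_1\ge0$ selects the plus sign. Using (A.5), (A.6) and $\bar f^T\bar g=2$, we then get
$$\{\sigma_j(A)-1\}\,\bar u^T\bar g=\bar u^TB\bar g=\bar f^TB\bar g+o_p(n^{-1/2})=\|\bar f\|^2-2+o_p(n^{-1/2}).$$
Since $\bar u^T\bar g=2+o_p(1)$ and $\|\bar f\|^2-2=O_p(n^{-1/2})$, the expansion follows. $\square$

*Proof of Proposition 2.1.* Under (C-iv), $n\kappa=o(n^{1/2})$. Then (C-i) follows from (A.2), and (C-vi) from $\tau\le\lambda_{m+1}n\kappa\le n\kappa$. The triangle inequality in $L^2$ gives $E(W^2)\le M^2(n\kappa)^4$, which implies (C-v).

Under (A-i), the variables $w_p^2-1$ and $w_pw_q$ $(p<q)$ are orthogonal and have bounded variances. So $\operatorname{Var}(w^TCw)=O(\|C\|_F^2)$ uniformly over symmetric $C$. Taking $C=\Gamma^T(\sum_{s>m}h_sh_s^T)\Gamma$ gives $\operatorname{Var}(\|y_1\|^2)=O(\tau)$. Next condition on $y_2$ and take $C=\Gamma^Ty_2y_2^T\Gamma$, for which $\operatorname{tr}(C)=\|C\|_F=b_{22}$. By (A.2), this gives $E(a_{12}^4)=O(\tau^2)$ and then $E(W^2)=O(\tau^2)$. Thus (C-vi) implies (C-i) and (C-v). $\square$

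*Proof of Proposition 2.2.* By (4), statement (5) is equivalent to $(nM_j)^{-1/2}\sum_k(z_{jk}^2-1)\Rightarrow N(0,1)$. By the Lindeberg–Feller theorem [1, Sections 27–28], the standardized row sums of an array with i.i.d. entries in each row converge to $N(0,1)$ if and only if Lindeberg's condition holds. Since $M_j$ is bounded away from $0$ and $\infty$, that condition is (C-vii). $\square$

In view of Proposition 2.2, it suffices to prove (3) and (4) in the next three proofs.

*Proof of Theorem 3.1.* Apply Lemma 3 to (A.1), with $F_1=F_2=F$ and $V=D+R$. Condition (A.5) follows from (A.4), with $v_k=(z_{1k},\dots,z_{mk})^T$, and from Lemmas 1 and 2.

All eigenvalues of $S_D-\kappa I_n$ are at least $-\|V\|=o_p(1)$, while its $j$-th singular value tends to $1$. So, with probability tending to one, its $j$ largest singular values are its $j$ largest eigenvalues. Hence $\hat\lambda_j-\kappa=1+o_p(1)$ and, under (C-iii),
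$$\hat\lambda_j-\kappa=\|f\|^2+o_p(n^{-1/2}),\qquad\hat u_j=f+o_p(n^{-1/4}). \tag{A.7}$$
The claims for $\hat\lambda_j$ follow, because (C-ii) gives $\kappa=o(1)$, and (C-iv) gives both $\kappa=o(n^{-1/2})$ and (D-i). $\square$

*Proof of Theorem 4.1.* Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $F\Lambda F^T$. Then $\mu_s=0$ for $s>m$, and $\mu_s\le\|F\|^2=O_p(1)$ for $s>j$. The numbers $\hat\lambda_s-\kappa-\mu_s$ sum to $\operatorname{tr}(D)=o_p(1)$, and each of the first $j$ is $o_p(1)$ by Weyl's inequality. Hence $\sum_{s>j}(\hat\lambda_s-\kappa)=O_p(1)$, so
$$\acute\lambda_j=\hat\lambda_j-\kappa+O_p(n^{-1}).$$
Theorem 3.1 completes the proof. $\square$

*Proof of Theorem 5.1.* We may treat the split as nonrandom. Then $S_{D(1)}=F_1\Lambda F_2^T+V$, where $F_i$ is $(n/n_i)^{1/2}$ times the rows of $F$ indexed by $J_i$, and $V$ is $n(n_1n_2)^{-1/2}$ times the $J_1\times J_2$ block of $R$. Condition (A.5) follows from (A.4), Lemma 1 and Lemma 2(i).

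Since $n/(2n_i)=1+O(n^{-1})$, we have $(\|f_1\|^2+\|f_2\|^2)/2=\|f\|^2+O_p(n^{-1})$. Lemma 3 gives $\tilde\lambda_j=1+o_p(1)$ and, under (C-iii),
$$\tilde\lambda_j=\|f\|^2+o_p(n^{-1/2}),\qquad\tilde u_{j(i)}=f_i+o_p(n^{-1/4}). \tag{A.8}$$
This proves (3) and (4). $\square$

*Proof of Theorem 6.1.* (i) By (A.7),
$$h_j^T\hat h_j=\hat\lambda_j^{-1/2}f^T\hat u_j=(1+\kappa)^{-1/2}+o_p(1).$$
The claim follows because $\|\hat h_j\|=1$ and $\arccos$ is uniformly continuous.

(ii) Keep the notation of the preceding proof. Write $u_i=\tilde u_{j(i)}$, and let $Y_1$ consist of the columns of $Y$ indexed by $J_1$. We show that $\tilde h_{j(1)}=h_j+o_p(1)$; the same argument applies to $\tilde h_{j(2)}$. By (A.8), $h_j^T\tilde h_{j(1)}=\tilde\lambda_j^{-1/2}f_1^Tu_1=1+o_p(1)$. It therefore suffices to prove that
$$\tilde\lambda_j\|\tilde h_{j(1)}\|^2=(F_1^Tu_1)^T(\Lambda F_1^Tu_1)+\|Y_1u_1\|^2/n_1 \tag{A.9}$$
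tends to $1$ in probability.

We have $F_1^Tu_1=e_j+o_p(1)$. The singular vector equation gives
$$F_2(\Lambda F_1^Tu_1)=\tilde\lambda_ju_2-V^Tu_1=F_2e_j+o_p(1),$$
so $\Lambda F_1^Tu_1=e_j+o_p(1)$ as well. Thus the first term in (A.9) is $1+o_p(1)$.

For the second term, the independence and centring of the $\xi_k$, together with (A.2) and (C-ii), give
$$E\|Y_1f_1\|^2=E\|\xi_1\|^2\le Mn\kappa=o(n).$$
By (A.2) and (A.4), $\|Y\|^2/n\le\lambda_{m+1}+O_p(n^{1/2}\kappa)=o_p(n^{1/2})$. Hence
$$\|Y_1u_1\|\le\|Y_1f_1\|+\|Y\|\,\|u_1-f_1\|=o_p(n^{1/2}).\qquad\square$$

*Proof of Theorem 7.1.* For $s=(n\ell)^{1/2}\hat u_j$, (A.7) gives
$$\operatorname{MSE}(s)^{1/2}=\|\ell^{1/2}\hat u_j-f\|\le|\ell^{1/2}-1|+o_p(n^{-1/4}).$$
This is $o_p(1)$ if $\ell$ satisfies (3), and $o_p(n^{-1/4})$ if $\ell$ satisfies (4). Now apply Theorems 3.1 and 4.1. In the same way, (A.8) gives
$$\operatorname{MSE}(\tilde s_j)=\sum_{i=1}^2\frac{n_i}{n}\|\tilde\lambda_j^{1/2}\tilde u_{j(i)}-f_i\|^2=o_p(n^{-1/2}).\qquad\square$$

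*Proof of Corollary 7.1.* By translation invariance, take the mean to be zero. Centring replaces $X$ by $XQQ^T$, where the $n-1$ columns of $Q$ form an orthonormal basis of $(1,\dots,1)^\perp$. Define $Q_i$ for $X_i$ in the same way. For $S_D$, take $Q_1=Q_2=Q$.

The sample means of the $z_{sk}$, $s\le m$, are $O_p(n^{-1/2})$, so $Q_iQ_i^TF_i=F_i+O_p(n^{-1/2})$. Hence (A.5) remains true for $Q_1^TF_1$, $Q_2^TF_2$ and $Q_1^TVQ_2$. Also $|\operatorname{tr}(Q^TVQ)-\operatorname{tr}(V)|\le\|V\|$ for $V=D+R$. The eigenvalue proofs therefore apply to $Q^TS_DQ$ and $Q_1^TS_{D(1)}Q_2$.

Their singular vectors satisfy $Q_iu_i=f_i+o_p(n^{-1/4})$, and the $Q_iu_i$ are the singular vectors of the centred matrices. So the proofs for directions and scores apply too, with $Y_1Q_1u_1$ in place of $Y_1u_1$. Finally, the new divisors multiply each matrix by a factor $1+O(n^{-1})$. This turns $\kappa$ into $\operatorname{tr}(\Sigma_{(2)})/(n-1)$ and is otherwise absorbed by the error terms. $\square$
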